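# RELAXATION WITH FREELY MIXED UP AND DOWN ITERATIONS FOR SEPARABLE CONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relaxation method is given for minimizing a separable convex function subject to arbitrary linear equations. An iteration changes one variable, or raises or lowers one price, using current local data. Suppose that an optimal primal–dual pair exists and that the single parameter of the method is below a very small threshold determined by the constraint matrix alone. Then the distance to the set of optimal pairs tends to zero under every order that visits each row and column infinitely often. Neither strict convexity nor a bound on the time between visits is required. Counted in rounds of visits, convergence is linear for piecewise linear-quadratic costs. For networks with $n$ nodes, an $\epsilon$-relaxation variant with the same freedom of order halves the largest imbalance in $O(n^2+nD/\epsilon)$ rounds, where $D$ is the distance to an optimal price vector. In contrast, the classical up and down iterations, mixed at random with fixed neighbor lists, can take exponential time.

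**1. Introduction.** Let $E=(e_{ij})$ be a real $n\times m$ matrix with no zero row or column. We study the problem

$$\text{minimize}\quad f(x):=\sum_{j=1}^m f_j(x_j)\qquad\text{subject to}\quad Ex=b, \tag{1}$$

where each $f_j$ is a closed proper convex function on $\mathbf R$. Bounds on the variables are part of the $f_j$. Problem (1) includes linear programs and, after the addition of variables, convex quadratic programs. When $E$ is a node–arc incidence matrix, it is the convex network flow problem.

The subdifferential $\partial f_j(x_j)$ consists of the real numbers between the one-sided derivatives $f_j^-(x_j)$ and $f_j^+(x_j)$. These derivatives are nondecreasing, and they are left and right continuous respectively (Rockafellar 1970, Theorem 24.1). We consider only points $x$ at which every $\partial f_j(x_j)$ is nonempty.

Given prices $\pi\in\mathbf R^n$, put $t:=E^T\pi$ and let $w_j$ be the point of $\partial f_j(x_j)$ nearest to $t_j$. The *surplus*, the *violation* and the *residual* of $(x,\pi)$ are

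$$s:=b-Ex,\qquad v:=t-w,\qquad z:=(s,v).$$

Complementary slackness (CS) means $v=0$, and $\epsilon$-CS means $\|v\|_\infty\le\epsilon$. The pair is *optimal* if $z=0$. Unmarked norms are Euclidean.

ASSUMPTION 1.1. *Problem (1) has an optimal pair.*

This assumption is in force throughout. For any optimal pair $(x^*,\pi^*)$, with $t^*:=E^T\pi^*$, monotonicity of the subdifferential gives

$$(x_j-x_j^*)(w_j-t_j^*)\ge0\qquad\text{for all } j. \tag{2}$$

For strictly convex costs, prices can be relaxed one at a time in any order. This was shown for networks by Bertsekas, Hosein & Tseng (1987). See Kiwiel (1997) for general constraints, under further conditions on the costs.

Without strict convexity, single-price ascent can stop at a nonoptimal point. One remedy is to search for ascent directions involving many rows (Tseng & Bertsekas 1990). Another is to regularize the costs. Regularization is exact for linear programs when its weight is below a data-dependent threshold (Mangasarian & Meyer 1979), but in general it changes the solution.

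For networks there is a third remedy, $\epsilon$-relaxation (Bertsekas & Eckstein 1988; Goldberg & Tarjan 1990). It was extended to convex costs by De Leone, Meyer & Zakarian (1995) and by Bertsekas, Polymenakos & Tseng (1997). Its analysis relies on prices moving in one direction, and the method can cycle when up and down iterations are mixed (Bertsekas & Tsitsiklis 1989). De Leone et al. nevertheless found mixing to be very important for nonlinear problems. They controlled it with iteration counters and a global measure of progress, and their asynchronous method uses up iterations only.

This raises the question whether a local rule, without counters or global tests, can permit free mixing. We show that it can, and that the rule does not need a network.

- Algorithm 1 changes one price or one variable at a time. For a sufficiently small parameter, depending only on $E$, it approaches the exact optimal set of (1) under every order that abandons no row or column (Theorem 3.6).
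- Algorithm 2 is an $\epsilon$-relaxation method for networks with the same freedom of order. Its progress bound is explicit and does not involve the curvature of the costs (Theorem 4.3). With finite capacities and synchronized scaling phases, it needs a polynomial number of rounds (Corollary 4.4).
- Choosing nodes at random does not make the classical mixed method efficient (Proposition 5.1).

Earlier primal–dual coordinate methods restrict the order. The direct multi-block alternating direction method can diverge even in cyclic order (Chen, He, Ye & Yuan 2016). The result closest to ours in spirit is that of Hong & Luo (2017), who obtain linear convergence in cyclic order from a small dual step and an error bound. The asynchronous method of Combettes & Eckstein (2018) bounds the time between visits and includes a global projection step.

For linear programs one may also project onto the optimality conditions in any order, but the condition on the duality gap couples the whole problem. Cole, Hertrich, Tao & Végh (2023) obtain rates governed by the constraint matrix, using a synchronous method. We know of no earlier method for the general problem (1) that combines local updates, exact convergence and an unrestricted order.

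Section 2 states Algorithm 1 and section 3 analyzes it. Section 4 treats networks, and section 5 contains the lower bound. Parallel execution is discussed in section 6.

**2. The basic algorithm.** As in $\epsilon$-relaxation, a price moves only in the direction of its surplus, and a variable moves only toward CS. The difference lies in where the moves stop. A variable stops just beyond the point that minimizes $\|s\|$, unless it reaches CS first. A price stops just beyond the point that minimizes $\|v\|$. A parameter $c>0$ controls both overshoots. Define

$$p:=cs-Ev,\qquad q:=cv+E^Ts.$$

All these quantities are regarded as functions of the current pair.

### Algorithm 1

**Step 0** [Initialization] Take any $\pi$, and any $x$ at which all $\partial f_j(x_j)$ are nonempty.

**Step 1** [Choose an index] Choose a row $i$ and go to Step 2, or choose a column $j$ and go to Step 3.

**Step 2** [Raise or lower a price] If $s_ip_i>0$, move $\pi_i$ in the direction of the sign of $s_i$ to the first point at which $p_i=0$. Return to Step 1.

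**Step 3** [Change a variable] If $v_jq_j>0$, move $x_j$ in the direction of the sign of $v_j$ to the first point at which $v_jq_j\le0$. Return to Step 1.

We check that the stopping points exist. Here and below, downward moves are treated symmetrically.

Let $s_i>0$ in Step 2. Each term $e_{ij}v_j$ of $(Ev)_i$ is continuous and nondecreasing in $\pi_i$. Since $Ex^*=b$, some $j$ has $e_{ij}(x_j^*-x_j)>0$. By (2), its term tends to $+\infty$ with $\pi_i$. Hence $p_i$ reaches zero.

Let $v_j>0$ in Step 3. Up to the first point satisfying CS, we have $v_j=\max\{0,t_j-f_j^+(x_j)\}$, which is nonincreasing and right continuous in $x_j$. Meanwhile $(E^Ts)_j$ decreases at the rate $\|E_j\|^2$, where $E_j$ is column $j$. So the stopping point exists, and the subdifferential there is nonempty. In terms of the values before the step,

$$0\le\Delta x_j\le q_j/\|E_j\|^2,\qquad 0\le v_j^{\rm new}\le v_j. \tag{3}$$

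After an iteration, the product $s_ip_i$ or $v_jq_j$ belonging to the chosen index is nonpositive. On the other hand, the cross terms cancel in the sum of these products:

$$\sum_i s_ip_i+\sum_j v_jq_j=c\|z\|^2. \tag{4}$$

Thus some index can move at every nonoptimal pair.

A restriction on $c$ is necessary. Take $E=(1)$, $b=0$ and $f=0$. Alternating the two steps gives the residuals $(1,0),(1,c),(-c^2,c),(-c^2,-c^3),\dots$, which tend to zero only if $c<1$.

**3. Convergence analysis.** The only condition on the order is the following.

ASSUMPTION 3.1. *Every row and every column is chosen infinitely often.*

Divide the iterations into consecutive finite *rounds*, each containing every row and column at least once. The lengths of the rounds need not be bounded.

The residual will turn out to move by partial projections onto hyperplanes that pass close to the origin. The first lemma controls such motion. Finite length, as in part (a), is known (Güntürk & Thao 2019). Boundedness results of the type in part (b) are due to Aharoni, Duchet & Wajnryb (1984) and Meshulam (1996). We prove the form that we need.

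LEMMA 3.1. *For every finite set $\mathcal U$ of unit vectors there is a constant $L\ge1$ with the following properties. Let $u_k\in\mathcal U$, $\lambda_k\in[0,1]$, $M_k:=I-\lambda_ku_ku_k^T$ and $h^{k+1}=M_kh^k$.*

*(a) We have $\sum_k\|h^{k+1}-h^k\|\le L\|h^0\|$.*

*(b) If $z^0=h^0$ and $z^{k+1}=M_kz^k+\lambda_k\beta_ku_k+\rho^k$, with scalars $\beta_k$ and vectors $\rho^k$, then*

$$\|z^N-h^N\|\le L\max_{k<N}|\beta_k|+\sum_{k<N}\|\rho^k\|.$$

*Proof.* For (a) it is enough to consider finite sequences. Replace the $\lambda_k$ by independent $0$–$1$ random variables with means $\lambda_k$. The resulting random sequence has expectation $h^k$, so its expected length is at least the length of the given sequence. We may therefore assume that every $\lambda_k=1$.

Let $\sigma\in(0,1]$ be the least nonzero distance from a member of $\mathcal U$ to the span of a subset of $\mathcal U$. Put $K_\ell:=(1+1/\sigma)^\ell-1$. Suppose that the vectors used span a space $V$ of dimension $\ell$, and that $\|h\|^2$ decreases by $\Delta^2$ in total. Writing $P_V$ for orthogonal projection onto $V$, we claim that

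$$\|P_Vh^0\|\le K_\ell\Delta. \tag{5}$$

This is clear for $\ell=0$. For $\ell\ge1$, consider the step at which the span first becomes $V$. Let $u$ be its vector, $h'$ its starting point, and $W$ the span of the earlier vectors. Then $|u^Th'|\le\Delta$, and by induction $\|P_Wh'\|\le\|P_Wh^0\|\le K_{\ell-1}\Delta$.

A unit vector $g\in V$ orthogonal to $W$ satisfies $|u^Tg|\ge\sigma$ and $g^Th^0=g^Th'$. Hence $|g^Th^0|\le(1+K_{\ell-1})\Delta/\sigma$. Adding the bound on $\|P_Wh^0\|$ gives (5).

Now we prove (a) by induction on $\ell$, with a constant $L_\ell$ and $L_0=0$. We may replace $h^0$ by $P_Vh^0$. Cut the sequence into shortest consecutive blocks whose vectors span $V$, followed possibly by an incomplete block. Each block has length at most $L_{\ell-1}+1$ times its starting norm. By (5), each complete block multiplies the norm by at most $1-1/(2K_\ell^2)$. So $L_\ell=2K_\ell^2(L_{\ell-1}+1)$ suffices.

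For (b), fix a unit vector $g$ and put $g^k:=M_{k+1}\cdots M_{N-1}g$. Then

$$g^T(z^N-h^N)=\sum_{k<N}\left(\lambda_k\beta_k\,u_k^Tg^k+(\rho^k)^Tg^k\right).$$

We have $\|g^k\|\le1$. Part (a), applied in reverse order, gives $\sum_k\lambda_k|u_k^Tg^k|\le L$. ∎

Let $\alpha$ be the least nonzero $|e_{ij}|$. The *driver* of an iteration is the value of $s_i$ or $v_j$ at its start. Its *size* is $|\Delta\pi_i|$ or $|\Delta x_j|$.

LEMMA 3.2. *There is a finite set $\mathcal U$ of unit vectors, determined by $E$, such that each iteration changes $z$ by finitely many moves*

$$z\leftarrow z-\lambda(u^Tz-\beta)u,\qquad u\in\mathcal U,\quad 0\le\lambda\le1,\quad|\beta|\le c\,|\text{driver}|/\alpha. \tag{6}$$

*Apart from at most one move with $\beta=0$, these moves have total length at most $\|E\|$ times the size of the iteration.*

*Proof.* In Step 3, (3) shows that the change in $s$ is a move (6) with $u=(E_j/\|E_j\|,0)$ and $\beta=-cv_j/\|E_j\|$. Its length is $\|E_j\|\,|\Delta x_j|$. The reduction of $|v_j|$ is a further move, with $u$ a coordinate vector and $\beta=0$.

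In Step 2, $s$ is fixed and $v$ is piecewise linear in $\pi_i$. Divide the motion into finitely many pieces, in whose interiors the set $J=\{j:v_j\ne0\}$ is constant. Let $a$ be row $i$ of $E$ with its entries outside $J$ replaced by zero. On the piece, $dv/d\pi_i=a$ and $(Ev)_i=a^Tv$.

If $a=0$, the residual does not change. Otherwise $v$ moves orthogonally toward the hyperplane $a^Tv=cs_i$ without passing it. This is a move (6) with $u=(0,a/\|a\|)$ and $\beta=cs_i/\|a\|$. There are finitely many possible vectors $a$, and $\alpha\le\|a\|\le\|E\|$. ∎

We also use elementary vectors, that is, nonzero vectors of minimal support in a subspace. Every vector of a subspace of $\mathbf R^d$ is a sum of at most $d$ elementary vectors that *conform* to it: each nonzero entry of a summand has the sign of the corresponding entry of the sum (Rockafellar 1984, Chapter 10). The subspaces we need are

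$$\mathcal S:=\{(y,r):Ey=r\},\qquad\mathcal T:=\{(\phi,\psi,r):E^T\phi=\psi+r\}.$$

Put $d:=n+2m$. Let $\kappa$ be the largest ratio between the absolute values of two nonzero entries of an elementary vector of $\mathcal S$ or $\mathcal T$. With $L$ taken from Lemmas 3.1 and 3.2, set

$$\gamma:=\frac1{16(n+m)(\|E\|+1)},\qquad\theta:=\frac{\alpha\gamma}{8L},\qquad c_0:=\min\Big\{1,\frac{\alpha^2\gamma}{100L^2d\kappa}\Big\}.$$

These numbers depend only on $E$. From now on let $0<c\le c_0$ and $\nu:=2cL/\alpha$. Then

$$4\nu<\frac{\theta}{d\kappa}<1. \tag{7}$$

For the next two lemmas, fix the beginning of a round at which $\|z\|=\mu>0$, and consider only later iterations. Let $h$ be the sequence that starts from this $z$ and follows the same moves (6) with every $\beta$ replaced by zero. Its norm never increases. By Lemma 3.1(b) and induction on the iterations,

$$\|z-h\|\le\nu\mu\quad\text{and}\quad\|z\|\le2\mu\qquad\text{at all later times.} \tag{8}$$

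Call an iteration *major* if its driver has absolute value at least $\theta\mu$. We show that major motion must continue while the residual is large, and then that only a finite amount of it is possible.

LEMMA 3.3. *Consider more than $4L/(c\gamma)$ consecutive rounds, each beginning with $\|z\|\ge\mu/2$. The major iterations in these rounds have total size greater than $c\gamma\mu/(8\|E\|)$.*

*Proof.* On the ball $\|z\|\le2\mu$, each of the $n+m$ products in (4) is a Lipschitz function of $z$ with constant $4(\|E\|+1)\mu$. At the start of one of our rounds their sum is at least $c\mu^2/4$. Each of them is nonpositive at some moment of the round. So during the round $z$ reaches a distance of at least $c\gamma\mu$ from its starting value.

Suppose that the conclusion is false. Apply Lemma 3.1(b) from the start of the first round. Treat the moves of major iterations as displacements $\rho^k$ with $M_k=I$, except for the move with $\beta=0$ singled out in Lemma 3.2. All other moves have $|\beta|\le c\theta\mu/\alpha$. We obtain a sequence $h'$ of total length at most $2L\mu$ such that

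$$\|z-h'\|\le Lc\theta\mu/\alpha+c\gamma\mu/8=c\gamma\mu/4.$$

Then $h'$ travels at least $c\gamma\mu/2$ in each round. This allows at most $4L/(c\gamma)$ rounds, a contradiction. ∎

LEMMA 3.4. *The total size of all major iterations is finite. If all later pairs are within distance $D$ of the set of optimal pairs, then this total is at most $C(\mu+D)$, where $C$ depends only on $E$ and $c$.*

*Proof.* Divide the iterations into *stages*. A new stage begins with the first iteration at whose start $h$ is farther than $\nu\mu$ from its value at the start of the current stage. By Lemma 3.1(a) there are at most $1+L/\nu$ stages.

By (8), the residuals at the starts of two iterations of one stage differ by at most $4\nu\mu$. Suppose that an entry of $z$ has absolute value at least $\theta\mu/(d\kappa)$ at one of these starts. By (7), it has the same sign at all of them. The corresponding price or variable therefore moves in only one direction during the stage.

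Fix a stage. Let $(\bar x,\bar\pi)$ be its initial pair, and let $(x^*,\pi^*)$ be a nearest optimal pair, at distance $\bar D$.

Consider the pair $(x,\pi)$ at the end of a major iteration at row $i$. That iteration did not change $s$. Decompose $(x^*-x,s)\in\mathcal S$ into conforming elementary vectors. Some summand $(y,r)$ has $|r_i|\ge\theta\mu/d$. Whenever $r_k\ne0$, we have $|s_k|\ge|r_k|\ge\theta\mu/(d\kappa)$, so $r_k\pi_k$ is nondecreasing throughout the stage. By conformity and (2),

$$r^T(\pi-\pi^*)=y^T(w-t^*)+y^Tv\le2\mu\|y\|.$$

It follows that

$$|r_i|\,|\pi_i-\bar\pi_i|\le r^T(\pi-\bar\pi)\le2\mu\|y\|+\bar D\|r\|\le|r_i|\,\kappa\sqrt d\,(2\mu+\bar D).$$

Since $\pi_i$ is monotone in the stage, its major iterations there have total size at most $\kappa\sqrt d\,(2\mu+\bar D)$.

Next consider the pair at the start of a major iteration at column $j$. Decompose $(\pi-\pi^*,w-t^*,v)\in\mathcal T$, and choose a summand $(\phi,\psi,r)$ with $|r_j|\ge\theta\mu/d$. As before, every $r_kx_k$ is nondecreasing throughout the stage. By conformity and (2),

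$$r^T(x-x^*)=-\phi^Ts-\psi^T(x-x^*)\le2\mu\|\phi\|.$$

The same calculation gives $|x_j-\bar x_j|\le\kappa\sqrt d\,(2\mu+\bar D)$. By (3), the iteration itself has size at most $2(\|E\|+1)\mu/\alpha^2$. The sum of these two quantities bounds the total size of the major iterations at $j$ in the stage.

Summing over the indices and the finitely many stages proves both assertions. ∎

It remains to relate the residual to the distance from the optimal set. Fix an optimal pair, and define the closed intervals

$$X_j:=\{\xi:t_j^*\in\partial f_j(\xi)\},\qquad T_j:=\partial f_j(x_j^*).$$

Let $\omega(\rho)$ be the supremum of $\max\{\operatorname{dist}(\xi,X_j),\operatorname{dist}(\tau,T_j)\}$ over all $j$, $\xi$ and $\tau\in\partial f_j(\xi)$ with $\min\{|\xi-x_j^*|,|\tau-t_j^*|\}\le\rho$. The one-sided continuity of the derivatives of $f_j$ and of its conjugate shows that $\omega(\rho)\to0$ as $\rho\to0$.

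The costs are *piecewise linear-quadratic* if the graph of each $\partial f_j$ is a polygonal line with finitely many pieces. In that case $\omega(\rho)=O(\rho)$. They are *piecewise linear* if all the pieces are horizontal or vertical. In that case $\omega(\rho)\le\rho$ for small $\rho$.

LEMMA 3.5. *There is a constant $H$, depending only on $E$, such that every pair is within distance $H\big(\|z\|+\omega(d\kappa\|z\|)\big)$ of an optimal pair.*

*Proof.* Decompose $(x^*-x,s)\in\mathcal S$ into conforming elementary vectors $(y,r)$. A summand with $r\ne0$ has all entries at most $\kappa\|z\|$ in absolute value. Hence, if $|x_j-x_j^*|>d\kappa\|z\|$, there is a summand $(y,0)$ with $y_j\ne0$. For this summand,

$$0=y^T(t-t^*)=y^T(w-t^*)+y^Tv.$$

Every term of $y^T(w-t^*)$ is nonpositive by (2). Therefore $|w_j-t_j^*|\le\|y\|\,\|v\|/|y_j|\le d\kappa\|z\|$.

Thus for every $j$, both $\operatorname{dist}(x_j,X_j)$ and $\operatorname{dist}(w_j,T_j)$ are at most $\omega(d\kappa\|z\|)$. So $(x,\pi)$ violates each condition of the linear system

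$$Ex=b,\qquad x_j\in X_j,\qquad(E^T\pi)_j\in T_j\quad(j=1,\dots,m)$$

by at most $\|z\|+\omega(d\kappa\|z\|)$. The solutions of this system are the optimal pairs, because the saddle points of the Lagrangian form a product set.

By the theorem of Hoffman (1952), the distance to the solutions of a consistent linear system is at most a constant times the largest violation. The constant depends only on the coefficient matrix. ∎

The main theorem now follows.

THEOREM 3.6. *Let Assumptions 1.1 and 3.1 hold, and let $0<c\le c_0$, where $c_0$ depends only on $E$. Then the residual of **Algorithm 1** and the distance of its iterates from the set of optimal pairs tend to zero. Let $\mu_k$ and $D_k$ be the residual norm and this distance after $k$ rounds.*

*(a) For arbitrary costs, $\mu_k=o(1/k)$.*

*(b) For piecewise linear-quadratic costs, $\limsup_k(\mu_k+D_k)^{1/k}\le\zeta$ for some $\zeta<1$ that depends neither on the order nor on the starting pair.*

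*(c) For piecewise linear costs, $\zeta$ depends only on $E$ and $c$.*

*Proof.* If $z=0$ at some time, nothing moves afterwards, so assume that this does not happen. By Lemmas 3.3 and 3.4, a round beginning with $\|z\|=\mu$ is followed by one beginning with $\|z\|<\mu/2$. Together with (8), this gives $z\to0$. By Lemma 3.5 the distance tends to zero as well.

Let $\eta_0,\eta_1,\dots$ be the residual norms at the successive first halvings, so that $\eta_{l+1}<\eta_l/2$. After halving $l$, the residual norm stays at most $2\eta_l$. By Lemmas 3.3–3.5, the next halving takes at most

$$K\,(1+\omega_l/\eta_l)\quad\text{rounds},\qquad\omega_l:=\omega(2d\kappa\eta_l), \tag{9}$$

where $K$ depends only on $E$ and $c$.

Choose $l_0$ with $\omega_{l_0}<\infty$. If round $k$ falls between halvings $l\ge l_0$ and $l+1$, then (9) gives

$$k\mu_k\le2\eta_l\big(O(1)+Kl\big)+2K\sum_{i=l_0}^{l}2^{\,i-l}\omega_i.$$

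The right side tends to zero, which proves (a).

In case (b), $\omega_l/\eta_l$ is eventually bounded by a constant determined by the problem. In case (c), it is eventually at most $2d\kappa$. So (9) bounds the number of rounds per halving, and Lemma 3.5 gives $D_k=O(\mu_k)$. ∎

**4. The network case.** The constants above are very poor: the proof gives only $L\le(2/\sigma)^{O((n+m)^2)}$. Also, the factor in Theorem 3.6(b) depends on the curvature of the costs. For networks both defects can be removed by accepting $\epsilon$-CS.

Let $E$ be the incidence matrix of a directed graph with $n\ge2$ nodes, so that $t_{ij}=\pi_i-\pi_j$ on an arc $(i,j)$. An arc is *admissible from $i$ to $j$* if it is an arc $(i,j)$ with $v_{ij}>0$ or an arc $(j,i)$ with $v_{ji}<0$.

A *push* along such an arc does nothing if $s_i\le s_j$. Otherwise it sends flow from $i$ to $j$ until the arc satisfies CS or $s_i=s_j$, whichever happens first. This is Step 3 of Algorithm 1 with $c=0$. The idea of routing flow by local equalization appears in Awerbuch & Leighton (1993).

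### Algorithm 2

**Step 0** [Initialization] Take $\epsilon>0$ and a pair satisfying CS.

**Step 1** [Choose a node] Choose any node $i$. Go to Step 2 if $s_i>0$ and to Step 3 if $s_i<0$. Otherwise repeat Step 1.

**Step 2** [Up iteration] Push once along each admissible arc leaving $i$. If $s_i$ is still positive and no admissible arc leaves $i$, raise $\pi_i$ by $\epsilon$. Return to Step 1.

**Step 3** [Down iteration] Push once along each admissible arc entering $i$. If $s_i$ is still negative and no admissible arc enters $i$, lower $\pi_i$ by $\epsilon$. Return to Step 1.

A round is now a block of iterations in which every node is chosen. The first lemma is the usual invariant of $\epsilon$-relaxation, which survives mixing.

LEMMA 4.1. *Algorithm 2 maintains $\epsilon$-CS, and the admissible arcs never form a directed cycle.*

*Proof.* Initially no arc is admissible. A push moves one violation toward zero without changing its sign. Before a price rise at $i$, no admissible arc leaves $i$, so the rise creates violations of at most $\epsilon$. The arcs entering $i$ had violations of at most $\epsilon$, so after the rise no admissible arc enters $i$. Hence no cycle is created. Price drops are symmetric. ∎

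The *gain* of a price change at $i$ is $\epsilon|s_i|$.

LEMMA 4.2. *Suppose that at some time $\|s\|_\infty=M$, and $\|\pi-\pi^*\|_\infty\le D$ for an optimal price vector $\pi^*$. Then the total amount $X$ pushed afterwards and the total gain $G$ afterwards satisfy*

$$X\le\tfrac12n^2M,\qquad G\le nMD+\tfrac32\epsilon n^2M.$$

*Proof.* A push of amount $\delta$ from $i$ to $j$ reduces $|s_i-s_j|$ by $2\delta$. By convexity, it does not increase $|s_i-s_k|+|s_j-s_k|$ for any other node $k$. The sum of $|s_i-s_j|$ over unordered pairs starts at no more than $n^2M$. This bounds $X$.

Let $(\bar x,\bar\pi)$ be the pair at the given time, with surplus $\bar s$. Decompose $x^*-\bar x$ into conforming simple paths and cycles, and let $y$ be the sum of the path flows. Then

$$Ey=\bar s,\qquad\|y\|_1\le\tfrac12(n-1)\|\bar s\|_1. \tag{10}$$

Each coordinate of the feasible flow $x':=\bar x+y$ lies between those of $\bar x$ and $x^*$. Each $x_{ij}^*$ minimizes the convex function $f_{ij}(\xi)-t_{ij}^*\xi$. Hence $f(x')\le f(\bar x)+(\pi^*)^T\bar s$.

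Consider the Lagrangian $\mathcal L:=f(x)+\pi^Ts$. A price change increases it by its gain. A push of amount $\delta$ decreases it by at most $\epsilon\delta$. At every later time, $\epsilon$-CS gives

$$\mathcal L\le f(x')+\epsilon\|x'-x\|_1\le f(x')+\epsilon(\|y\|_1+X).$$

Consequently $G\le(\pi^*-\bar\pi)^T\bar s+\epsilon(\|y\|_1+2X)$, and the bound follows. ∎

THEOREM 4.3. *In **Algorithm 2**, $\|s\|_\infty$ never increases. With $M>0$ and $D$ as in Lemma 4.2, at most*

$$10n^2+4nD/\epsilon$$

*later rounds begin with $\|s\|_\infty>M/2$, whatever the order and the convex costs. In particular, $s\to0$ if every node is chosen infinitely often.*

*Proof.* A push replaces two surpluses by numbers between them, which proves the first assertion.

Consider a round beginning with $\|s\|_\infty>M/2$. By symmetry, assume that some surplus exceeds $M/2$. We claim that the round pushes at least $M/8$ or has gain at least $\epsilon M/4$.

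Suppose that it pushes less than $M/8$. The intervals swept by the surpluses during the round then have total length less than $M/4$. So some level in $(M/4,M/2)$ lies in none of them. The set $S$ of nodes whose surplus is above this level is nonempty and constant throughout the round. No price in $S$ falls.

Assume that no price in $S$ rises either. Then no admissible arc is created within $S$. By Lemma 4.1, some $i\in S$ has no admissible arc to another node of $S$ at any time in the round. When $i$ is chosen, all its pushes go to nodes outside $S$. None of them equalizes the two surpluses, so each ends with CS on its arc. Then $\pi_i$ rises, a contradiction. Thus some price in $S$ rises, with gain greater than $\epsilon M/4$, and the claim is proved.

By Lemma 4.2, the number of rounds in question is at most $8X/M+4G/(\epsilon M)\le10n^2+4nD/\epsilon$. Repeating the argument after each halving gives $s\to0$. ∎

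The ratio $D/\epsilon$ can be controlled by artificial arcs and $\epsilon$-scaling. The nodes must agree on when a new phase begins, but the order within a phase remains arbitrary.

COROLLARY 4.4. *Let each cost be a real-valued convex function restricted to a closed interval within $[-U,U]$. Let $\bar\epsilon,\delta>0$, and suppose that prices are given within a known distance $D_0\ge\bar\epsilon$ of an optimal price vector in the maximum norm. Put $P:=1+\lceil\log_2(D_0/\bar\epsilon)\rceil$. Then $P$ phases of **Algorithm 2**, run on the network with one added node, produce an $\bar\epsilon$-CS pair with $\|b-Ex\|_1\le\delta$ in*

$$O\big(n^2P\log(2+nmUP/\delta)\big)\ \text{ rounds.}$$

*Proof.* For these costs, every feasible supply vector has an optimal pair, and every price vector has a flow satisfying CS.

A phase receives feasible supplies $b$, prices $\bar\pi$ and a number $R$ such that $\|\bar\pi-\pi^*\|_\infty\le R/2$ for some optimal $\pi^*$. Initially $R=2D_0$. Add a node $0$ with zero supply, and arcs $(i,0)$ with unrestricted flows $\xi_i$ and costs $\bar\pi_i\xi_i+R|\xi_i|$. The vector $\pi^*$ remains optimal with $\pi_0^*=0$.

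Run Algorithm 2 with $\epsilon=R/(2n)$. Start from $\bar\pi$, $\pi_0=0$, $\xi=0$ and a flow satisfying CS. In the analysis we subtract $\pi_0$ from all prices. Then $\epsilon$-CS on the new arcs gives $\|\pi-\pi^*\|_\infty\le2R$ at all times. By Theorem 4.3, each halving takes $O(n^2)$ rounds. Initially $\|s\|_\infty\le2mU$, and we stop when $\|s\|_1\le\delta/(19P)$.

On the original nodes put $r:=b-Ex=s+\xi$. Let $y$ be the path part of $x^*-x$, as in (10). By (2),

$$(\pi-\pi^*)^Tr\le y^Tv\le\tfrac12\epsilon(n-1)\|r\|_1.$$

On the new arcs, $\epsilon$-CS gives $(\pi-\pi^*)^T\xi\ge(R/2-\epsilon)\|\xi\|_1$. Therefore

$$(R/2-\epsilon)\|\xi\|_1\le\tfrac12\epsilon(n-1)(\|\xi\|_1+\|s\|_1)+2R\|s\|_1.$$

This yields $\|\xi\|_1\le18\|s\|_1$, and so $\|r\|_1\le\delta/P$.

Pass the supplies $Ex$, the prices $\pi$ and the number $R/2$ to the next phase. To justify this, take an optimal pair for the new supplies that minimizes the range of the entries of $\pi-\pi^*$. Suppose that two consecutive values of these entries differ by $g>\epsilon$, and let $S$ be the set of nodes above the gap.

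By (2), $x\ge x^*$ on arcs leaving $S$ and $x\le x^*$ on arcs entering $S$. Conservation forces equality on all these arcs. Their subdifferentials at $x^*$ then contain both $t^*$ and $w$. So raising $\pi^*$ on $S$ by $g-\epsilon$ preserves CS and reduces the range, a contradiction.

The range is therefore at most $(n-1)\epsilon$. After a constant is added to $\pi^*$, we have $\|\pi-\pi^*\|_\infty\le R/4$, as required. In the last phase $\epsilon\le\bar\epsilon$, and the supplies have changed by at most $\delta$ in total. ∎

**5. A lower bound for the classical iterations.** The classical up iteration sends away the whole surplus of a node. When it has no eligible arc, it raises the price as far as $\epsilon$-CS allows. The down iteration is symmetric. One might hope that a random choice of nodes would make the mixed method efficient.

Take the complete directed graph on $\{1,\dots,n\}$, $n\ge3$, with zero costs and flow bounds $[0,2^n]$. Let $b_1=1$ and $b_n=-1$, with all other supplies zero. Start from $x=0$ and $\pi=0$. Among the eligible neighbors, let an up iteration use the lowest-numbered one and a down iteration the highest-numbered one.

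PROPOSITION 5.1. *On this instance, classical up iterations alone terminate after $n-1$ iterations. If each iteration is instead performed at a uniformly random node with nonzero surplus, then with probability at least $1/2$ more than $2^{n-3}$ iterations are needed.*

*Proof.* Up iterations alone pass the unit through the nodes $1,2,\dots,n$.

In the mixed method, no arc reaches its upper bound during the first $2^{n-3}$ iterations. The prices are multiples of $\epsilon$ and differ by at most $\epsilon$. Until termination, one node has surplus $1$ and one has surplus $-1$. An up iteration leaves the surplus at the lowest-numbered node of minimum price. A down iteration leaves the deficit at the highest-numbered node of maximum price. The initial positions also fit these descriptions.

Suppose that the final iteration is an up iteration that reaches the deficit at node $k$. Just after the last down iteration, or initially if there was none, nodes $i<k$ had $\pi_i\le\pi_k$ and nodes $i>k$ had $\pi_i<\pi_k$. At the end, nodes $i<k$ have $\pi_i>\pi_k$ and nodes $i>k$ have $\pi_i\ge\pi_k$. Meanwhile $\pi_k$ has not changed. So all the other $n-1$ prices have risen since the last down iteration.

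By symmetry, termination always requires $n-1$ consecutive iterations of one kind. Such a run begins at a given position with probability $2^{-(n-2)}$. A union bound over $2^{n-3}$ positions completes the proof. ∎

**6. Parallel execution.** Two iterations of Algorithm 1 conflict only if they concern rows sharing a column, columns sharing a row, or a row $i$ and a column $j$ with $e_{ij}\ne0$. Two iterations of Algorithm 2 conflict only at equal or adjacent nodes. A parallel execution in which conflicting iterations never overlap is equivalent to a serial one. Theorems 3.6 and 4.3 therefore apply under any local locking scheme that starves no index, without any bound on relative processor speeds. They do not cover iterations computed from outdated values.

**7. Conclusions.** Up and down iterations can be mixed freely when their stopping points are suitably chosen. The resulting method needs neither network structure nor strict convexity. Its guarantee for general matrices is mainly qualitative, since the proved threshold $c_0$ is extremely small, and it concerns the distance to the optimal set rather than convergence to a single optimal pair. For networks, the $\epsilon$-relaxation variant has an explicit bound that is independent of curvature. We have not tested either method numerically.

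## REFERENCES

Aharoni, R., P. Duchet & B. Wajnryb (1984), 'Successive projections on hyperplanes', *Journal of Mathematical Analysis and Applications* **103**, 134–138.

Awerbuch, B. & T. Leighton (1993), A simple local-control approximation algorithm for multicommodity flow, *in* 'Proceedings of the 34th IEEE Symposium on Foundations of Computer Science', pp. 459–468.

Bertsekas, D.P. & J. Eckstein (1988), 'Dual coordinate step methods for linear network flow problems', *Mathematical Programming* **42**, 203–243.

Bertsekas, D.P., P.A. Hosein & P. Tseng (1987), 'Relaxation methods for network flow problems with convex arc costs', *SIAM Journal on Control and Optimization* **25**, 1219–1243.

Bertsekas, D.P., L.C. Polymenakos & P. Tseng (1997), 'An $\epsilon$-relaxation method for separable convex cost network flow problems', *SIAM Journal on Optimization* **7**, 853–870.

Bertsekas, D.P. & J.N. Tsitsiklis (1989), *Parallel and Distributed Computation*, Prentice Hall, Englewood Cliffs, New Jersey.

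Chen, C., B. He, Y. Ye & X. Yuan (2016), 'The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent', *Mathematical Programming* **155**, 57–79.

Cole, R., C. Hertrich, Y. Tao & L.A. Végh (2023), 'A first order method for linear programming parameterized by circuit imbalance', arXiv:2311.01959.

Combettes, P.L. & J. Eckstein (2018), 'Asynchronous block-iterative primal-dual decomposition methods for monotone inclusions', *Mathematical Programming* **168**, 645–672.

De Leone, R., R.R. Meyer & A. Zakarian (1995), An $\epsilon$-relaxation algorithm for convex network flow problems, Technical report, Computer Sciences Department, University of Wisconsin–Madison.

Goldberg, A.V. & R.E. Tarjan (1990), 'Finding minimum-cost circulations by successive approximation', *Mathematics of Operations Research* **15**, 430–466.

Güntürk, C.S. & N.T. Thao (2019), 'Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements', arXiv preprint.

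Hoffman, A.J. (1952), 'On approximate solutions of systems of linear inequalities', *Journal of Research of the National Bureau of Standards* **49**, 263–265.

Hong, M. & Z.-Q. Luo (2017), 'On the linear convergence of the alternating direction method of multipliers', *Mathematical Programming* **162**, 165–199.

Kiwiel, K.C. (1997), 'Free-steering relaxation methods for problems with strictly convex costs and linear constraints', *Mathematics of Operations Research* **22**, 326–349.

Mangasarian, O.L. & R.R. Meyer (1979), 'Nonlinear perturbation of linear programs', *SIAM Journal on Control and Optimization* **17**, 745–752.

Meshulam, R. (1996), 'On products of contractions', *Discrete Mathematics* **154**, 307–310.

Rockafellar, R.T. (1970), *Convex Analysis*, Princeton University Press, Princeton, New Jersey.

Rockafellar, R.T. (1984), *Network Flows and Monotropic Optimization*, John Wiley & Sons, New York.

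Tseng, P. & D.P. Bertsekas (1990), 'Relaxation methods for monotropic programs', *Mathematical Programming* **46**, 127–151.
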